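# Regrouping the Lévy Measure Decompositions of the Beta and Gamma Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Carin wrote the beta and gamma processes as sums of independent compound Poisson sub-processes, arranged in rounds. We ask when some of these sub-processes, each taken whole, add up to another beta or gamma process. The tail left after discarding the first few rounds always does. For the gamma process there is exactly one further possibility: a tail can be divided into two i.i.d. gamma processes. We list all such divisions, and prove that no other fraction of the shape measure occurs, even if the intermediate scales of the decomposition are chosen freely. For the original scales we also determine all pairs of sub-sums with the same law. For the beta process the answer depends on the conjugate likelihood behind the decomposition. With a Bernoulli or binomial likelihood only the tails are beta processes. With a negative binomial likelihood of shape $r$, every fraction occurs when $r\le1$, while only the tails remain when $r$ is sufficiently large. Intermediate values of $r$ are not settled.

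## 1. Introduction

Many priors in Bayesian nonparametrics are completely random measures (Kingman, 1967) with infinitely many atoms. The beta process, used for latent features, and the gamma process, used for counts and clustering, are the standard examples. Both are infinitely divisible: for every $n$, each is a sum of $n$ i.i.d. processes of its own type.

For computation these priors are divided in a different way. In (Wang & Carin, 2012) the Lévy measure is expanded into proper beta or gamma distributions, so that the process becomes a sum of independent sub-processes with finitely many atoms each. The beta case extends a construction of (Thibaux & Jordan, 2007). Decompositions of this kind have since been derived for general likelihoods and exponential families (James, 2014; Finn & Kulis, 2016; Broderick et al., 2018). Truncation errors for these and related representations are analyzed in (Campbell et al., 2019; Lee et al., 2019). To our knowledge, the sub-sums studied in this literature are single rounds, truncations, and the tails that truncations leave behind.

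In this paper we ask whether the two kinds of division are compatible. Can the sub-processes be regrouped into $n$ i.i.d. parts? More generally, which sets of sub-processes sum to a process of the original type? Wang and Carin obtain their gamma decomposition by noticing that one particular sub-sum, the tail, is again a gamma process, so it is natural to look for the others. No sub-process may be thinned or used twice, and the Lévy measures must agree at every jump size. Our contributions are as follows:

- The gamma sub-processes $\Gamma_{kh}$ with $k$ and $h$ both odd sum to a gamma process with exactly half the shape measure. We classify all sub-sums that are gamma processes, for every sequence of intermediate scales. Regrouping into three or more i.i.d. parts is never possible.

- For the scales of Wang and Carin, every equality in law between two gamma sub-sums is generated by a single identity, evaluated at $-1$ and at the primitive cube roots of unity.

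- For the beta process with a negative binomial likelihood of shape $r\le1$, every fraction of the Lévy measure is attained, and $n$ i.i.d. parts are attained when $r\le(10n)^{-10}$. For all sufficiently large $r$, as for Bernoulli and binomial likelihoods, only the tails are beta processes.

The longer proofs are in the Supplementary Material at the end.

## 2. Background

### 2.1. Beta and gamma processes

A completely random measure with Lévy measure $\nu$ is a sum $\sum_i p_i\delta_{\omega_i}$, where $\{(p_i,\omega_i)\}$ is a Poisson process with mean measure $\nu$. Its law determines $\nu$. The beta process $B\sim\mathrm{BP}(c,\mu)$ and the gamma process $G\sim\Gamma\mathrm P(\alpha,\theta)$ have Lévy measures

$$c(\omega)p^{-1}(1-p)^{c(\omega)-1}dp\,\mu(d\omega),\qquad p^{-1}e^{-p/\theta(\omega)}dp\,\alpha(d\omega),$$

for $0<p<1$ and $p>0$ respectively. Throughout, $\mu$ and $\alpha$ are finite, nonzero and nonatomic, and $c$ and $\theta$ are positive measurable functions. We write $x=p$ for the beta process and $x=p/\theta(\omega)$ for the gamma process.

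### 2.2. Conjugate decompositions and sub-sums

Let each atom generate independent counts from a conjugate likelihood. Denote by $q_{kh}(x)$ the probability that the first nonzero count is the $k$th one and equals $h$, for $k,h\ge1$. Then $\sum_{k,h}q_{kh}=1$. The process is therefore a sum of independent sub-processes with Lévy measures $q_{kh}\nu$. We call $k$ the *round*.

For a set $S$ of pairs $(k,h)$, the *sub-sum* $B_S$ or $G_S$ is the sum of the sub-processes indexed by $S$. Its Lévy measure is $F_S\nu$, where

$$F_S(x)=\sum_{(k,h)\in S}q_{kh}(x)$$

is the *profile* of $S$. Profiles are continuous, because $F_S$ and $1-F_S=F_{S^c}$ are both lower semicontinuous. Two sub-sums thus have the same law if and only if their profiles agree. A *tail* is a set $\{(k,h):k>m\}$ with $m\ge0$.

Let $S$ be nonempty. Comparing Lévy densities shows that

$$B_S\text{ is a beta process}\iff F_S(x)=t(1-x)^\lambda,\tag{1}$$

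$$G_S\text{ is a gamma process}\iff F_S(x)=te^{-\lambda x},\tag{2}$$

for some $t$ and $\lambda$. These are constants because $F_S$ does not depend on $\omega$. Moreover $0<F_S\le1$ forces $0<t\le1$ and $\lambda\ge0$. The resulting laws are $\mathrm{BP}(c+\lambda,\frac{tc}{c+\lambda}\mu)$ and $\Gamma\mathrm P(t\alpha,\frac{\theta}{1+\lambda})$. We call $t$ the *fraction*.

A regrouping into $n$ i.i.d. parts is a partition of the indices into $n$ sets, each with the constant profile $1/n$.

## 3. Beta process

### 3.1. Bernoulli and binomial decompositions

A binomial likelihood with $N$ trials gives $q_{kh}(x)=\binom Nh x^h(1-x)^{Nk-h}$ for $1\le h\le N$. The case $N=1$ is the decomposition of (Wang & Carin, 2012), with the rounds numbered from one.

The exponents $Nk-h$ are distinct. As $x\uparrow1$, a profile is therefore asymptotic to its term $q_{kh}$ of smallest exponent. If (1) holds, then $t=\binom Nh$ and $\lambda=Nk-h$ for that term. Since $t\le1$, we get $h=N$ and $t=1$. Then $S$ lies in the tail that begins with round $k$ and has the same profile as that tail, so the two sets coincide. This proves:

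**Proposition 1** *In a Bernoulli or binomial decomposition, a nonempty sub-sum $B_S$ is a beta process if and only if $S$ is a tail.*

### 3.2. Negative binomial decomposition

The beta process is also conjugate to the negative binomial likelihood (Zhou et al., 2012; Broderick et al., 2015). For shape $r>0$,

$$q_{kh}(x)=u_hx^hy^k,\qquad y=(1-x)^r,\qquad u_h=\frac{r(r+1)\cdots(r+h-1)}{h!},\tag{3}$$

with $u_0=1$. Sub-process $(k,h)$ has $\mathrm{Beta}(h,c+rk)$ jumps, and round $k$ has profile $y^{k-1}-y^k$.

Write $1-y=\sum_{j\ge1}f_jx^j$, so that $f_1=r$ and $f_{j+1}=f_j(j-r)/(j+1)$. The identity $(1-y)/y=1/y-1$ gives $\sum_{i<h}f_{h-i}u_i=u_h$ for $h\ge1$. When $r\le1$ the $f_j$ are nonnegative, and so

$$P_{hi}=f_{h-i}u_i/u_h,\qquad 0\le i<h,$$

is a probability vector for each $h$.

**Lemma 1** *Let $r\le1$, let $(v_{kh})_{k,h\ge0}$ be bounded, and put*

$$s_{kh}=v_{k-1,h}+\sum_{i=0}^{h-1}P_{hi}v_{ki}-v_{kh},\qquad k,h\ge1.$$

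*Then*

$$\sum_{k,h\ge1}s_{kh}q_{kh}=\sum_{h\ge1}v_{0h}q_{1h}+\sum_{k\ge1}v_{k0}(y^k-y^{k+1}).\tag{4}$$

*Proof.* Let $V=\sum_{k,h\ge1}v_{kh}q_{kh}$. All sums converge absolutely. The three terms of $s_{kh}$ contribute $yV+\sum_hv_{0h}q_{1h}$, then $(1-y)(V+\sum_kv_{k0}y^k)$, and finally $-V$. ∎

The right side of (4) involves only boundary values. The interior values can therefore be used as carries, to make each $s_{kh}$ zero or one.

**Selection procedure**: Given boundary values in $[0,1]$, for each round $k$ and for $h=1,2,\dots$:

1: Compute $I=v_{k-1,h}+\sum_{i<h}P_{hi}v_{ki}$, which lies in $[0,2]$;

2: Set $s_{kh}=1$ if $I\ge1$, and $s_{kh}=0$ otherwise;

3: Set $v_{kh}=I-s_{kh}$, which lies in $[0,1]$.

The set $S=\{(k,h):s_{kh}=1\}$ then has profile (4). For $0\le\lambda<r$ we have

$$w_h:=\prod_{i=0}^{h-1}\frac{r-\lambda+i}{r+i}\in(0,1],\qquad \sum_{h\ge1}w_hq_{1h}=(1-x)^\lambda-y.\tag{5}$$

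Taking $v_{0h}=tw_h$ and $v_{k0}=t$ gives $F_S=t(1-x)^\lambda$. Postponing $S$ by $m$ rounds multiplies its profile by $(1-x)^{mr}$. Hence everything allowed by (1) occurs:

**Theorem 1** *In the negative binomial decomposition with $0<r\le1$, for every $t\in(0,1]$ and $\lambda\ge0$ there is a set $S$ with $B_S\sim\mathrm{BP}(c+\lambda,\frac{tc}{c+\lambda}\mu)$.*

For example, take $r=1$, $\lambda=0$ and $t=1/2$. The procedure selects the pairs $(k,h)$ for which $\binom{k+h-1}{h}$ and $\binom{k+h-1}{h-1}$ are both odd.

### 3.3. Regrouping into many parts

Theorem 1 gives two i.i.d. parts. More parts require several disjoint selections at once, and this becomes possible when $r$ is small.

**Theorem 2** *Let $n\ge2$. The negative binomial decomposition can be regrouped into $n$ i.i.d. parts if $0<r\le(10n)^{-10}$. It cannot be so regrouped if $n>e(1+1/r)$.*

### 3.4. Large shape parameters

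For $r>1$ some $f_j$ are negative, and the argument of Section 3.2 fails. For large $r$ its conclusion fails as well.

**Theorem 3** *There is an absolute constant $r_0$ such that, in the negative binomial decomposition with $r\ge r_0$, a nonempty sub-sum $B_S$ is a beta process if and only if $S$ is a tail.*

The proof combines the gamma classification of Section 4 with a compactness argument. It gives no numerical value of $r_0$.

### 3.5. Related work

Approximately halving the Bernoulli decomposition is, in different language, Konyagin's fair duel problem. The construction of (Güntürk, 2005) gives a set with $F_S(x)=1/2+O(e^{-C/x})$ as $x\downarrow0$, and this type of rate is best possible by (Borwein et al., 1999). Those results concern approximation at small jumps, whereas ours concern equality at all jumps.

A set with constant profile is an event whose probability does not depend on $x$. Finding such events is the problem of extracting a known coin from an unknown source (von Neumann, 1951), for which parities of binomial coefficients were used in (Hoeffding & Simons, 1970). Here the event may depend only on the position and value of the first nonzero count. The selection procedure is a form of error diffusion (Floyd & Steinberg, 1976).

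## 4. Gamma process

### 4.1. Sub-sums that are gamma processes

Wang and Carin reduce the scale from $\theta$ to $\theta/2$, $\theta/3$, and so on. We allow any scales $\theta/(1+T_k)$, where $0=T_0<T_1<\cdots$ and $T_k\to\infty$. With $\Delta_k=T_k-T_{k-1}$, Poisson counts with means $\Delta_kx$ give

$$q_{kh}(x)=\frac{(\Delta_kx)^h}{h!}e^{-T_kx}.\tag{6}$$

The sub-process $\Gamma_{kh}$ has gamma jumps of shape $h$ and scale $\theta/(1+T_k)$. The original decomposition is the case $T_k=k$.

Summing over the odd shapes in one round gives

$$\sum_{h\text{ odd}}q_{m+1,h}(x)=\tfrac12\left(e^{-T_mx}-e^{-(T_m+2\Delta_{m+1})x}\right).\tag{7}$$

Rounds $m+1,\dots,\ell$ together have profile $e^{-T_mx}-e^{-T_\ell x}$. Call these rounds a *balanced block* if $T_\ell=T_m+2\Delta_{m+1}$. The two *halves* of the block are the set $\{(m+1,h):h\text{ odd}\}$ and its complement in the block. By (7) they have the same profile. This is the only way to obtain a gamma process other than a tail:

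**Theorem 4** *Let $0=T_0<T_1<\cdots\to\infty$, and let $S$ be nonempty. Then $G_S$ is a gamma process if and only if one of the following holds for some $m\ge0$:*

*(a) $S$ is the tail of rounds $k>m$. In this case $G_S\sim\Gamma\mathrm P(\alpha,\theta/(1+T_m))$.*

*(b) The rounds $k>m$ are partitioned into balanced blocks, and $S$ consists of one half of each block. In this case $G_S\sim\Gamma\mathrm P(\alpha/2,\theta/(1+T_m))$.*

*In particular, no such decomposition can be regrouped into three or more i.i.d. parts.*

For $T_k=k$ the balanced blocks are the pairs of consecutive rounds. There are then uncountably many ways to halve $G$, the simplest being

$$\sum_{k\text{ odd}}\ \sum_{h\text{ odd}}\Gamma_{kh}\sim\Gamma\mathrm P(\alpha/2,\theta).$$

If instead the scale is halved in each round, so that $T_k=2^k-1$, there are no balanced blocks and only the tails are gamma processes.

### 4.2. Sub-sums with the same law

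Let $T_k=k$. For every complex $z$,

$$\sum_{h\ge1}z^hq_{kh}+\sum_{h\ge1}\left(1-(1+z)^h\right)q_{k+1,h}=0,\tag{8}$$

since the two sums equal $\pm e^{-kx}(e^{zx}-1)$. The coefficients in (8) are periodic in $h$ when $z$ belongs to $Z=\{-1,e^{2\pi i/3},e^{-2\pi i/3}\}$.

**Theorem 5** *Let $T_k=k$. Then $G_S$ and $G_{S'}$ have the same law if and only if there are complex numbers $\beta_{k,z}$, with $\beta_{0,z}=0$, such that for all $k,h\ge1$*

$$1_S(k,h)-1_{S'}(k,h)=\sum_{z\in Z}\left[\beta_{k,z}z^h+\beta_{k-1,z}\left(1-(1+z)^h\right)\right].\tag{9}$$

In particular, the difference of two such indicators has period six in $h$. The value $z=-1$ gives the halving identity. The cube roots give further equalities, such as

$$\sum_{h\equiv1\ (3)}\Gamma_{kh}+\sum_{h\equiv4,5\ (6)}\Gamma_{k+1,h}\ \overset d=\ \sum_{h\equiv2\ (3)}\Gamma_{kh}+\sum_{h\equiv1,2\ (6)}\Gamma_{k+1,h}.$$

### 4.3. Generalized and symmetric gamma processes

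The proofs use only the functions (6). Theorems 4 and 5 therefore also hold for the decomposition $\nu=\sum q_{kh}\nu$ of a generalized gamma process, within the family having the same discount parameter. They hold for the symmetric gamma process too, with $x=|p|/\theta(\omega)$.

## 5. Conclusions

Whether a conjugate decomposition can be regrouped depends on the likelihood that generates it. Bernoulli and binomial likelihoods permit no proper fraction, Poisson likelihoods permit at most the fraction one half, and negative binomial likelihoods with $r\le1$ permit all fractions. The gamma decomposition is the scaling limit of the negative binomial one as $r\to\infty$, yet by Theorem 3 its halving has no exact counterpart at large finite $r$.

We have not determined what happens for $1<r<r_0$. We also leave open the growth of the largest number of i.i.d. parts as $r\downarrow0$, which Theorem 2 places between the orders $r^{-1/10}$ and $r^{-1}$.

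## Supplementary Material

### A. Two facts about sequences

**Szegő's theorem** (Szegő, 1922). *If the coefficients of a power series take finitely many values, and its sum continues analytically across some point of the unit circle, then the coefficients are eventually periodic.*

A sequence of period $N$ has an expansion $s_h=\sum_{\zeta^N=1}a(\zeta)\zeta^h$, where $a(\zeta)=N^{-1}\sum_{h=1}^Ns_h\zeta^{-h}$. If the $s_h$ are rational, *whether $a(\zeta)$ vanishes depends only on the order of $\zeta$*. This is because primitive roots of unity of the same order are conjugate over $\mathbb Q$. We call this the conjugacy property.

### B. Proofs of Theorems 4 and 5

In this section $q_{kh}$ is given by (6). For a bounded complex array $(\delta_{kh})$, row $k$ has the Laplace transform

$$R_k(z)=\int_0^\infty e^{-zx}\sum_h\delta_{kh}q_{kh}(x)\,dx=\sum_{h\ge1}\frac{\delta_{kh}\Delta_k^h}{(z+T_k)^{h+1}},\qquad \operatorname{Re}z>0.$$

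The series is analytic for $|z+T_k|>\Delta_k$.

**Lemma 2** *Let $(\delta_{kh})$ be bounded, with finitely many values in each row. Suppose $\sum\delta_{kh}q_{kh}(x)=te^{-\lambda x}$ for all $x>0$, where $t,\lambda\ge0$. Then every row is periodic. Write $\delta_{kh}=\sum_\zeta a_k(\zeta)\zeta^h$, and use this formula to define $\delta_{k0}$. Then*

$$R_k(z)=\sum_\zeta\frac{a_k(\zeta)}{z+T_k-\Delta_k\zeta}-\frac{\delta_{k0}}{z+T_k},\tag{10}$$

*and for every $k$*

$$R_1(z)+\cdots+R_k(z)-\frac t{z+\lambda}\quad\text{has no pole in }\operatorname{Re}z>-T_k.\tag{11}$$

*Proof.* The rows after row $k$ sum to a function bounded by $Ce^{-T_kx}$. Its Laplace transform $W_k$ is analytic in $\operatorname{Re}z>-T_k$, with $|W_k(z)|\le C/(\operatorname{Re}z+T_k)$. For $\operatorname{Re}z>0$,

$$R_k=\frac t{z+\lambda}-\sum_{j<k}R_j-W_k.\tag{12}$$

Assume inductively that (10) holds for all $j<k$. The right side of (12) is then meromorphic in $\operatorname{Re}z>-T_k$, with finitely many poles. The part of this half-plane outside the circle $|z+T_k|=\Delta_k$ is connected. Hence $R_k$ continues analytically across all but finitely many points of the right half of that circle.

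By Szegő's theorem in the variable $\Delta_k/(z+T_k)$, row $k$ is eventually periodic. So $R_k$ equals an expression (10) plus a finite combination of the powers $(z+T_k)^{-h-1}$ with $h\ge1$, and (12) holds throughout the half-plane. As $z\downarrow-T_k$ along the real axis, the right side of (12) is $O(1/(z+T_k))$. The finite combination therefore vanishes. This proves periodicity and (10), and then (12) gives (11). ∎

**Proof of Theorem 4.** Sufficiency follows from (7) by summing over blocks. For necessity, suppose $F_S=te^{-\lambda x}$ and apply Lemma 2 to $\delta=1_S$.

*Step 1: the scale.* Let $m+1$ be the first nonempty round. Being periodic, it has positive density $a_{m+1}(1)$, and this is the residue of $R_{m+1}$ at $-T_m$. By (11), $\lambda=T_m$ and $t=a_{m+1}(1)$.

Divide by $e^{-T_mx}$ and replace $(T_k)$ by $(T_{m+k}-T_m)$. We may thus assume $m=0$ and $F_S=t$. If $t=1$, then $S$ contains every index, which is case (a). Assume from now on that $t<1$.

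*Step 2: the first round.* Suppose $\zeta\ne1$ and $a_1(\zeta)\ne0$, so that $R_1$ has a pole at $-T_1+\Delta_1\zeta\ne0$. The only possible pole of $R_2$ in $\operatorname{Re}z\ge-T_1$ is $-T_1$ itself. Hence (11) with $k=2$ forces $\operatorname{Re}\zeta<0$.

By the conjugacy property, the order $N$ of $\zeta$ satisfies $\cos(2\pi/N)<0$. Thus $N\in\{2,3\}$, and

$$\delta_{1h}=t+a_1(-1)(-1)^h+g(h),$$

where $g$ has period three and mean zero. The residues of $h$ modulo two and three can be chosen independently. If $a_1(-1)$ and $g$ were both nonzero, the row would therefore take at least three values. They are not both zero, since $0<t<1$. So row 1 is nonconstant, with period two or period three.

*Step 3: later rounds.* For $k\ge2$, the residue at $-T_{k-1}$ in (11) vanishes. By (10), this says

$$a_k(1)=\delta_{k-1,0}-\sum_{j<k:\ T_j+\Delta_j=T_{k-1}}a_j(-1).\tag{13}$$

Put $b=\delta_{10}\in\{0,1\}$. A periodic zero-one row of density $b$ is identically $b$. Such a row has $a_k(-1)=0$, and its only possible poles are $-T_{k-1}$ and $-T_k$.

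Suppose row 1 has period three. Then $a_1(-1)=0$, and induction with (13) shows that every later row is identically $b$. The nonreal poles of $R_1$ are never cancelled, which contradicts (11) for large $k$.

So row 1 has period two and $t=1/2$. It consists of the odd $h$ if $b=0$ and of the even $h$ if $b=1$. In both cases $R_1$ has a pole at $-2T_1$. If $2T_1$ were not one of the $T_k$, then (13) would again make every later row identically $b$, and this pole would never be cancelled. Hence $2T_1=T_\ell$ for some $\ell$, and (13) shows that rows $2,\dots,\ell$ are identically $b$.

Thus rounds $1,\dots,\ell$ form a balanced block, and $S$ meets it in one of its halves. By (7), the rest of $S$ has profile $\frac12e^{-T_\ell x}$. By Step 1 its first nonempty round is $\ell+1$. Repeating the argument gives case (b). ∎

**Proof of Theorem 5.** Consider a bounded array with finitely many values in each row and with $\sum\delta_{kh}q_{kh}=0$. Suppose its rows before row $k$ vanish. By Lemma 2 with $t=0$, the function $R_k+R_{k+1}+R_{k+2}$ has no pole in $\operatorname{Re}z>-k-2$.

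If $a_k(\zeta)\ne0$, the point $-k+\zeta$ must therefore be a pole of $R_{k+1}$ or $R_{k+2}$. By (10), this requires $|1+\zeta|\in\{0,1\}$ or $|2+\zeta|=1$. Hence $\zeta\in Z$.

Set $\beta_{k,z}=a_k(z)$, and for each $z\in Z$ subtract $\beta_{k,z}$ times the array of coefficients in (8). This clears row $k$, changes no other row except $k+1$, and preserves the hypotheses. Starting from $1_S-1_{S'}$, induction on $k$ gives (9).

Conversely, assume (9). The terms $1-(1+z)^h$ involve only the frequencies $1$ and $e^{\pm\pi i/3}$. So $\beta_{k,z}$ is the Fourier coefficient of row $k$ at $z$, and $|\beta_{k,z}|\le1$. By (8), the first $K$ rounds contribute $\sum_z\beta_{K,z}e^{-Kx}(e^{zx}-1)$ to $F_S-F_{S'}$. This tends to zero as $K\to\infty$. ∎

### C. Proof of Theorem 2

In this section and the next, $q_{kh}$ is given by (3).

The part containing $(1,1)$ must have profile $1/n$, so

$$\frac1n\ge q_{11}\Big(\frac1{1+r}\Big)=\Big(\frac r{1+r}\Big)^{1+r}\ge\frac{r}{e(1+r)}.$$

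This proves the second assertion. For the first, set

$$L=576n^3,\qquad A=8nL,\qquad \eta=\frac1{4nA}.$$

The assumption $r\le(10n)^{-10}$ gives $4rLA\le1/L$.

*The kernel.* Since $r<1$, the sequences $(u_i)$ and $(f_j)$ are log-convex. Hence $i\mapsto P_{hi}$ is convex on $1\le i<h$. As $f_{h-1}\le u_{h-1}$, its end values satisfy $P_{h1}\le P_{h,h-1}=rh/(r+h-1)\le2r$. On this range, therefore, $P_{hi}\le2r$ and the total variation in $i$ is at most $4r$.

*The recursion.* Let $\tau=(1/n,\dots,1/n)$. We choose standard basis vectors $s_{kh}\in\mathbb R^n$, indicating the part that receives $(k,h)$. With zero boundary values, define

$$v_{kh}=v_{k-1,h}+\sum_{i=1}^{h-1}P_{hi}v_{ki}+\tau-s_{kh}.\tag{14}$$

The coordinates of each $v_{kh}$ sum to zero. If $v$ is bounded, Lemma 1 gives $\sum(s_{kh}-\tau)q_{kh}=0$, which is the required regrouping.

Cut each round into consecutive segments of $L$ values of $h$. For vectors $z_h$ indexed by a segment, let $\bar z$ be their mean and let $\|z\|^2=\sum_h|z_h|_2^2$. We proceed round by round and segment by segment, maintaining on every completed segment

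$$\|v\|\le A,\qquad|\bar v|_\infty\le2/L.\tag{15}$$

These bounds hold in row zero. Let $I$ be the next segment of round $k$.

*Input from earlier segments.* For $h\in I$, let $d_h=\sum_{1\le i<\min I}P_{hi}v_{ki}$. On each earlier segment, write $P_{hi}$ as its minimum over that segment plus a remainder. By (15) and $\sum_iP_{hi}\le1$, the minima contribute at most $2/L$ to $|d_h|_\infty$. By the variation bound, the remainders contribute at most $4rLA$. Hence $|d_h|_\infty\le3/L$ and $\|d\|\le3\sqrt{n/L}=1/(8n)$.

Put $z_h=v_{k-1,h}+d_h$. Then

$$\|z-\bar z\|\le\|z\|\le A+\frac1{8n}\le2A,\qquad|\bar z|_\infty\le\frac5L\le\frac1{2n}.$$

It follows that $\pi_h=\tau+\bar z+\eta(z_h-\bar z)$ is a probability vector for each $h\in I$.

*Rounding.* Consider the nonnegative $L\times n$ matrices with unit row sums whose column sums lie between the floors and ceilings of those of $\pi$. The constraint matrix is totally unimodular, so this polytope has integral vertices (Hoffman & Kruskal, 1956). Writing $\pi$ as an average of vertices gives random basis vectors $s_h$ with $\mathbb Es_h=\pi_h$ and $|\sum_h(s_h-\pi_h)|_\infty\le1$. Put

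$$\hat v_h=z_h+\tau-s_h=(1-\eta)(z_h-\bar z)+(\pi_h-s_h).$$

The mean of $\hat v$ over $I$ always has sup norm at most $1/L$. Also

$$\mathbb E\|\hat v\|^2\le\Big(A-\frac1{8n}\Big)^2+L\le A^2-\frac L2.$$

Some outcome therefore has $\|\hat v\|\le A-L/(4A)=A-1/(32n)$. Use it to define $s_{kh}$ on $I$.

*Input from within the segment.* By (14), $v=\hat v+P_Iv$ on $I$. Here $P_I$ is strictly lower triangular with entries in $[0,2r]$, so its operator norm is at most $2rL\le1/2$. Thus $\|v\|\le2A$ and $\|v-\hat v\|\le4rLA\le1/L$. Since $1/L\le1/(32n)$, both bounds in (15) hold on $I$. ∎

### D. Proof of Theorem 3

We first show that large $r$ forces the first round to become periodic. The final step of the lemma is the classical two-sided form of Szegő's theorem (see Helson, 1983), whose short derivation we include.

**Lemma 3** *There is an absolute constant $H$ with the following property. Let $r\ge H$, and suppose $|\delta_{kh}|\le1$ and $\sum\delta_{kh}q_{kh}=0$ on $(0,1)$. Suppose also that $\delta_{1h}=s_h-w_h$, where $s_h\in\{0,1\}$, $w_h\in[0,1]$ and $|w_{h+1}-w_h|\le1/h+1/r$. Then $s_{h+60}=s_h$ for all $h\ge H$.*

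*Proof.* Otherwise there is a sequence of examples with $r\to\infty$, $m\to\infty$ and $s_{m+60}\ne s_m$. Along a subsequence, $s_{m+j}\to s_j^*$ and $w_{m+j}\to w$ for each $j\in\mathbb Z$, where $w$ does not depend on $j$. We have $s^*_{60}\ne s^*_0$.

Let $E_k(x)=\sum_{h\ge1}\delta_{kh}u_hx^h$, so that $|E_k(x)|\le(1-|x|)^{-r}$. By analytic continuation from $(0,1)$,

$$E_1(x)=-\sum_{k\ge1}(1-x)^{rk}E_{k+1}(x)\qquad\text{for }|x|<1,\ |1-x|<1.\tag{16}$$

Put $\rho=(m+1)/(m+r)$, so that $\rho<1$ and $r\rho\to\infty$. The ratio of consecutive terms of $u_h\rho^h$ is $\rho(r+h)/(h+1)$, which decreases in $h$ and equals one at $h=m$. Hence $M=u_m\rho^m$ is the largest term. Also $u_{m+j}\rho^{m+j}/M\to1$ for each fixed $j$.

Fix a smooth function $\chi$ on the circle with compact support in $(-\pi/3,\pi/3)$. There is $\kappa>0$ such that on this support

$$|1-\rho e^{i\phi}|^2\le1-\rho(2\cos\phi-1)\le e^{-2\kappa\rho}.$$

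The $\ell^1$ norm of the Fourier coefficients of $\chi(\phi)(1-\rho e^{i\phi})^{rk}$ is bounded by a constant times its $C^1$ norm. It is therefore at most $C_\chi(1+r\rho k)e^{-\kappa r\rho k}$. The sum of these bounds over $k\ge1$ tends to zero.

Every Fourier coefficient of $E_{k+1}(\rho e^{i\phi})$ has modulus at most $M$. By (16), the $m$th Fourier coefficient of $\chi(\phi)E_1(\rho e^{i\phi})$ is thus $o(M)$. Dividing by $M$ and using dominated convergence gives

$$\sum_{j\in\mathbb Z}\hat\chi(-j)(s_j^*-w)=0.$$

So the distribution $D=\sum_j(s_j^*-w)e^{ij\phi}$ vanishes on $(-\pi/3,\pi/3)$.

The function $g(x)=(2\pi)^{-1}\langle D,(1-xe^{-i\phi})^{-1}\rangle$ is analytic off the complementary arc of the unit circle. It equals $\sum_{j\ge0}(s_j^*-w)x^j$ for $|x|<1$ and $-\sum_{j<0}(s_j^*-w)x^j$ for $|x|>1$. By Szegő's theorem, $g$ is a polynomial plus a finite sum $\sum_\zeta a(\zeta)/(1-\zeta x)$ over roots of unity. The polynomial vanishes because $g(\infty)=0$.

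Comparing both expansions gives $s_j^*-w=\sum_\zeta a(\zeta)\zeta^j$ for all $j\in\mathbb Z$, with $a(\zeta)=0$ when $|\arg\zeta|<\pi/3$. By the conjugacy property applied to $s^*$, only roots of order at most six occur. Thus $s^*$ has period $60$, a contradiction. ∎

We also need the following observation:

$$\text{if round 1 of }S\text{ is eventually periodic with density }d,\text{ then }\lim_{x\uparrow1}F_S(x)=d.\tag{17}$$

Indeed, the later rounds contribute at most $y\to0$, and each single term tends to zero. Moreover $y\sum_{h\ge0}u_h(\zeta x)^h=y(1-\zeta x)^{-r}$ equals one for $\zeta=1$ and tends to zero for every other root of unity.

**Proof of Theorem 3.** Tails satisfy (1). Suppose that along a sequence $r\to\infty$ there are nonempty sets $S$, not tails, with $F_S=t(1-x)^\lambda$. Removing initial empty rounds and renumbering divides the profile by a power of $y$, which preserves the form (1). So we may assume that round 1 is nonempty and that $S$ is not the full index set.

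*Step 1: finitely many first rounds.* Write $\lambda=mr+\lambda_0$ with $m$ an integer and $0\le\lambda_0<r$, and define $w_h$ by (5) with $\lambda_0$ in place of $\lambda$. Then $t(1-x)^\lambda=\sum w_{kh}q_{kh}$, where $w_{kh}$ equals $0$ for $k\le m$, equals $tw_h$ for $k=m+1$, and equals $t$ for $k>m+1$.

The differences $w_h-w_{h+1}=w_h\lambda_0/(r+h)$ are nonnegative and nonincreasing, with sum at most one. They are therefore at most $1/h$, and Lemma 3 applies to $\delta_{kh}=1_S(k,h)-w_{kh}$. For $r\ge H$, round 1 of $S$ thus belongs to a fixed finite list. Passing to a subsequence, we may assume it is always the same.

*Step 2: the gamma limit.* Pass to a further subsequence along which $1_S\to1_{S_\infty}$ pointwise, $t\to t_\infty$ and $\lambda/r\to\lambda_\infty\in[0,\infty]$. For fixed $x>0$ we have $q_{kh}(x/r)\to x^he^{-kx}/h!$. Both sides are probability vectors in $(k,h)$, so the convergence holds in $\ell^1$.

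The profile of $S_\infty$ in the gamma decomposition with $T_k=k$ is therefore $t_\infty e^{-\lambda_\infty x}$. It is positive because round 1 is nonempty, so $t_\infty>0$ and $\lambda_\infty<\infty$. By Theorem 4, the common first round consists of all $h$, the odd $h$, or the even $h$.

Now apply (17) at each finite $r$ in the subsequence. It gives $\lambda=0$, with $t=1$ in the first case and $t=1/2$ in the other two. The first case makes $S$ the full index set, which was excluded. So $F_S=1/2$. Replacing $S$ by its complement if necessary, we may assume that round 1 consists of the odd $h$.

*Step 3: the second round.* The odd $h$ in round 1 contribute $\frac12-\frac12y(1+x)^{-r}$. Hence the set $S'=\{(k,h):k\ge1,\ (k+1,h)\in S\}$ has profile

$$F_{S'}(x)=\tfrac12(1+x)^{-r}=\tfrac12y\left((1-x^2)^{-r}-1\right)+\tfrac12y=\sum_{k,h}w'_{kh}q_{kh}.$$

Here $w'_{1,2j}=u_j/(2u_{2j})$, while $w'_{1h}=0$ for odd $h$ and $w'_{kh}=1/2$ for $k\ge2$. Since

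$$\frac{u_{2j}}{u_j}=\prod_{i=j+1}^{2j}\Big(1+\frac{r-1}i\Big)\ge\frac{r+1}2,$$

we have $0\le w'_{1h}\le1/r$. Lemma 3 therefore applies to $1_{S'}-w'$, and round 1 of $S'$ eventually has period $60$. By (17), the limit $\lim_{x\uparrow1}F_{S'}(x)=2^{-r-1}$ is an integer multiple of $1/60$. This is impossible for $r\ge5$. ∎
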